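\documentclass{llncs}
\usepackage{amsmath,amssymb,color,framed}
\definecolor{shadecolor}{gray}{0.9}
\newenvironment{sproof}{\begin{shaded}\begin{proof}}{\qed\end{proof}\end{shaded}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\tq}{\tilde q}
\newcommand{\tv}{\tilde v}
\newcommand{\upd}{\alpha\triangleleft\langle x,y\rangle}
\begin{document}

\title{\textsc{The Price of a Frozen Posterior: Sharp Bounds for Bayesian Exploration by Dynamic Programming}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A curious agent can plan cheaply by pretending that its beliefs will never change. How much accuracy does this cost? For finite MDPs with Dirichlet priors we find the best constant in the absolute error and the sharp order of the relative error, and show that no efficient planner has a better error exponent unless $\mathrm{P}=\mathrm{NP}$.
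\end{abstract}

\section{Introduction}

An agent wants to learn the transition probabilities of a finite MDP. To collect the most information, it should plan over all the beliefs it may later hold. A far cheaper approach is to freeze the current posterior, treat the expected information gain as a reward, and apply dynamic programming (DP). This shortcut raises a question:

\begin{quote}
\emph{How far can the values computed from a frozen posterior be from those of optimal Bayesian exploration?}
\end{quote}

Let $q_\alpha$ be the optimal curiosity Q-value at Dirichlet counts $\alpha$, and $\tq_\alpha$ its DP approximation. Let $c_\alpha$ be the smallest total count of a state-action pair, $S$ the number of states, $\gamma$ the discount factor, and $H=1/(1-\gamma)$. The central result of Sun, Gomez and Schmidhuber \cite{SGS} is that $|q_\alpha-\tq_\alpha|\le K/c_\alpha^2$, and their proof gives a $K$ of order $\gamma S^2H^3$. They also obtain $q_\alpha/\tq_\alpha\to1$ almost surely when the agent follows DP in a connected Markovian environment, with an asymptotic error bound that depends on the dynamics.

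We prove that
\[
|q_\alpha-\tq_\alpha|\le\frac{\gamma(S-1)H^2}{2c_\alpha^2},
\]
and that this constant is the best possible for every $S$ and $\gamma$. With $\Lambda=1+\log(2S-2)$, we further prove
\[
|q_\alpha-\tq_\alpha|\le\frac{4\gamma H\Lambda}{c_\alpha}\,\tq_\alpha
\qquad\text{whenever }c_\alpha\ge4H\Lambda .
\]
This relative bound holds at each state-action pair, whatever environment and behavior produced the counts. For $\gamma\ge\frac12$ it is sharp up to an absolute factor, including the logarithm. Both bounds also hold for the expected information that the DP agent actually collects. In connected environments, the two errors after $t$ steps are $O(t^{-2})$ and $O(t^{-1})$.

Section 2 fixes the notation; Section 3 analyzes a single posterior update; Section 4 derives the error bounds; Section 5 gives matching examples and a hardness result; Section 6 discusses earlier work; Section 7 concludes.

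\section{Preliminaries}

There are $S\ge2$ states and $A\ge1$ actions, and $0<\gamma<1$. We write $x=\langle s,a\rangle$ for a state-action pair and $y$ for a successor state. Logarithms are natural, and $u^\pm=\max\{\pm u,0\}$.

\subsection{Information Gain under Dirichlet Priors}

\begin{description}
\item[Assumption I.] The agent's beliefs about the successor distributions $\Theta_x$ are independent Dirichlet distributions, with parameter rows $\alpha_x=(\alpha_{x,y})_y\ge0$ and totals $n_x=\sum_y\alpha_{x,y}>0$.
\end{description}
A zero entry marks a transition that the prior rules out, and sums over $y$ run over the support of the row. Let $c_\alpha=\min_xn_x$ and $p_\alpha(y|x)=\alpha_{x,y}/n_x$. Observing $y$ after $x$ adds one to $\alpha_{x,y}$, and the new array is written $\upd$.

For a row $\beta$ with total $n$, the expected information gain is the mutual information between $\Theta\sim Dir(\beta)$ and one observation. By \cite[Sect.~4.3]{SGS} it equals
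\[
g(\beta)=\frac1n\Big[\sum_yf(\beta_y)-f(n)\Big],\qquad f(u)=u\,[\psi(u+1)-\log u],
\]
where $\psi$ is the digamma function and $f(0)=0$. We use the following result of Alzer \cite{Alzer}, as quoted in \cite[Theorem 1]{SGS}.

\begin{theorem}
The function $f$ is continuous, strictly increasing and strictly concave on $[0,\infty)$, and tends to $\frac12$ at infinity.
\end{theorem}

In particular, $f$ is strictly sub-additive on $(0,\infty)$. Parts a) and b) of the next lemma are implicit in \cite{SGS}.

\begin{lemma}\label{gain}
Let $\beta$ be a row with total $n$, and put $p_y=\beta_y/n$ and $g=g(\beta)$. Let $\beta^y$ be the row after observing $y$.
\begin{enumerate}
\item[a)] $0\le g\le(S-1)/(2n)$.
\item[b)] $(n+1)g(\beta^y)=ng+d_y$, where $d_y\ge0$ and $\sum_yp_yd_y\le g$.
\item[c)] If $n\ge3$, then $g\ge\frac14\min\{1/n,\;1-\max_yp_y\}$.
\item[d)] If $\beta$ has $k$ non-zero entries, each at least $m\ge1$, then $ng=\frac{k-1}2+O(k/m)$ and $d_y=O(m^{-2})$, with absolute constants.
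\end{enumerate}
\end{lemma}

\begin{sproof}
a) The lower bound is sub-additivity. For the upper bound, one of the terms $f(\beta_y)$ is bounded by $f(n)$ and the others by $\frac12$.

b) Here $d_y=[f(\beta_y+1)-f(\beta_y)]-[f(n+1)-f(n)]$, which is non-negative by concavity. If $X_1,X_2$ are i.i.d.\ given $\Theta$, then
\[
\sum_yp_yg(\beta^y)=I(\Theta;X_2|X_1)=I(\Theta;X_2)-I(X_1;X_2)\le g .
\]
Hence $\sum_yp_yd_y\le(n+1)g-ng=g$.

c) Since $f(1)=\psi(2)>\frac5{12}$, concavity gives $f(u)\ge\frac5{12}u$ on $[0,1]$. If all $\beta_y\le1$, then $ng\ge\frac5{12}n-\frac12>\frac14$. Otherwise let $m=n-\max_y\beta_y$ and $m'=\min\{m,1\}$, so that $m'\le m\le n-m'$. By sub-additivity and concavity,
\begin{align*}
ng&\ge f(m)+f(n-m)-f(n)\ge f(m')+f(n-m')-f(n)\\
&\ge\frac5{12}m'-\frac{m'}nf(n)\ge\frac{m'}4 .
\end{align*}

d) The asymptotic series of $\psi$ gives $f(u)=\frac12-\frac1{12u}+O(u^{-3})$, and both claims follow.
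\end{sproof}

\subsection{Three Curiosity Q-values}

Fix an initial array, and consider bounded functions $u_\alpha(x)$, where $\alpha$ ranges over the arrays reachable from it by observations. Define
\[
(\T u)_\alpha(x)=g(\alpha_x)+\gamma\sum_yp_\alpha(y|x)\max_au_{\upd}(y,a).
\]
This is a monotone $\gamma$-contraction in the supremum norm. Its fixed point is the \emph{optimal curiosity Q-value} $q$. The \emph{DP approximation} leaves out the update of $\alpha$:
\begin{equation}\label{dp}
\tq_\alpha(x)=g(\alpha_x)+\gamma\sum_yp_\alpha(y|x)\tv_\alpha(y),\qquad\tv_\alpha(y)=\max_a\tq_\alpha(y,a).
\end{equation}
By Lemma \ref{gain}a,
\begin{equation}\label{range}
0\le\tq_\alpha\le\frac{H(S-1)}{2c_\alpha}.
\end{equation}

The \emph{DP agent} solves Eq.~\ref{dp} after each observation and acts greedily, breaking ties by a fixed rule. Let $\T^\circ$ be $\T$ with the maximum replaced by this agent's choice. Its fixed point $q^\circ$ is the agent's expected discounted information gain. Note that $q^\circ\le q$ and $\T^\circ\tq=\T\tq$.

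By iteration, $\T u\le u$ implies $q\le u$, and $\T u\ge u$ implies $q\ge u$. The same holds for $\T^\circ$ and $q^\circ$.

\section{The Effect of a Single Observation}

One observation at $x$ moves a transition probability by at most $1/(n_x+1)$. A plan may use $x$ about $H$ times, and each outcome may lead to a different plan, so one might expect the change in value to be amplified by factors $H$ and $S$. In this section we show that, on average over the outcome, neither factor appears.

\subsection{Bounding the Bellman Residual}

It is useful to let the discount depend on the pair. Given weights $\lambda_x>\gamma$, let $\tq^\lambda_\alpha\ge0$ be the unique solution of
\begin{equation}\label{weighted}
\lambda_x\tq^\lambda_\alpha(x)=g(\alpha_x)+\gamma\sum_yp_\alpha(y|x)\tv^\lambda_\alpha(y),\qquad\tv^\lambda_\alpha(y)=\max_a\tq^\lambda_\alpha(y,a).
\end{equation}
The weights stay fixed when $\alpha$ is updated, and $\lambda\equiv1$ gives Eq.~\ref{dp}. For given $\alpha$ and $x$ we abbreviate
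\[
n=n_x,\quad p_y=p_\alpha(y|x),\quad g=g(\alpha_x),\quad z=\tq^\lambda_\alpha(x),\quad Z_y=\tv^\lambda_{\upd}(y),
\]
and define the \emph{residual}
\begin{equation}\label{res}
R=(\T\tq^\lambda)_\alpha(x)-\lambda_xz=\gamma\sum_yp_y\big[Z_y-\tv^\lambda_\alpha(y)\big].
\end{equation}

\begin{lemma}\label{step}
For every $\alpha$ and $x$:
\begin{enumerate}
\item[a)] $\displaystyle-\frac{\gamma z}{n+1}\le R\le\frac{\gamma z}n$.
\item[b)] Let $\lambda\equiv1$ and $\phi_y=\gamma\tv_\alpha(y)-z$. Then $|R|\le\frac{\gamma H}n\sum_yp_y\phi_y^-$. Moreover, $Z_y\ge\tv_\alpha(y)$ whenever $\phi_y\ge0$.
\end{enumerate}
\end{lemma}

\begin{sproof}
We first isolate the row of $x$, using the absorbing-MDP device of \cite{AKY,LWCC}. In Eq.~\ref{weighted}, replace the equation at $x$ by the requirement that the Q-value of $x$ be a given number $\zeta\ge0$. Let $W_y(\zeta)$ be the resulting value of state $y$. This is the optimal value of a finite MDP with discounts $\gamma/\lambda_{x'}<1$, in which using $x$ ends the process with payoff $\zeta$. Therefore
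\[
W_y(\zeta)=\max_\pi\,(r_y^\pi+h_y^\pi\zeta),\qquad r_y^\pi\ge0,\quad0\le h_y^\pi\le1,
\]
where $\pi$ ranges over the deterministic stationary policies. With $h_y=\max_\pi h_y^\pi$,
\begin{equation}\label{W}
W_y(\zeta)\ge h_y\zeta,\qquad0\le W_y(\zeta')-W_y(\zeta)\le h_y(\zeta'-\zeta)\quad\text{for }\zeta'\ge\zeta .
\end{equation}
The functions $W_y$ do not depend on the row $\alpha_x$. Put $z_y=\tq^\lambda_{\upd}(x)$. By uniqueness, $\tv^\lambda_\alpha(y')=W_{y'}(z)$ and $\tv^\lambda_{\upd}(y')=W_{y'}(z_y)$ for all $y'$.

Define
\[
\Phi_y(\zeta)=\gamma W_y(\zeta)-\lambda_x\zeta,\qquad w_y=\lambda_x-\gamma h_y>0,\qquad\bar w=\sum_yp_yw_y .
\]
By Eq.~\ref{W}, all difference quotients of $\Phi_y$ are at most $-w_y$, and $\Phi_y(\zeta)\ge-w_y\zeta$. Before the update, the equation at $x$ reads $g+\sum_yp_y\Phi_y(z)=0$. After observing $y$, by Lemma \ref{gain}b, it reads $F_y(z_y)=0$, where
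\[
F_y(\zeta)=n\Big[g+\sum_{y'}p_{y'}\Phi_{y'}(\zeta)\Big]+d_y+\Phi_y(\zeta).
\]
Put $\Delta_y=F_y(z)=d_y+\Phi_y(z)$. The difference quotients of $F_y$ are at most $-(n\bar w+w_y)$. So $z_y-z$ has the sign of $\Delta_y$, and $|z_y-z|\le|\Delta_y|/(n\bar w+w_y)$. Since $W_y$ is non-decreasing and $1$-Lipschitz,
\begin{equation}\label{move}
-\frac{\Delta_y^-}{n\bar w+w_y}\le Z_y-\tv^\lambda_\alpha(y)\le\frac{\Delta_y^+}{n\bar w+w_y}.
\end{equation}
Lemma \ref{gain}b also gives $\Delta_y\ge\Phi_y(z)\ge-w_yz$ and $\sum_yp_y\Delta_y=\sum_yp_yd_y-g\le0$. Hence
\begin{equation}\label{balance}
\Delta_y^-\le w_yz,\qquad\sum_yp_y\Delta_y^+\le\sum_yp_y\Delta_y^-\le\bar wz .
\end{equation}
It follows that $R\le\gamma\bar wz/(n\bar w)=\gamma z/n$. In the other direction, Jensen's inequality for the concave map $w\mapsto w/(n\bar w+w)$ gives
\[
-R\le\gamma z\sum_yp_y\frac{w_y}{n\bar w+w_y}\le\frac{\gamma z}{n+1}.
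\]
This proves a). When $\lambda\equiv1$, we have $\bar w\ge1/H$ and $\Delta_y\ge\Phi_y(z)=\phi_y$, so b) follows from Eqs.~\ref{move} and \ref{balance}.
\end{sproof}

The amplification factor $1/\bar w$ cancels because it is large only when the agent can return to $x$ quickly. In that case the outcomes cannot, on average, be much worse than $x$ itself.

\subsection{Learning as a Change of Discount}

A first consequence is that two ordinary DP problems enclose the optimal value. They use the count of each pair, rather than only the smallest count.

\begin{proposition}\label{sandwich}
Given $\alpha$, let $\lambda_x=1+\frac\gamma{n_x+1}$ and $\lambda'_x=1-\frac\gamma{n_x}$. Then $\tq^{\lambda}_\alpha\le q_\alpha$. If $c_\alpha>\gamma H$, then also $q_\alpha\le\tq^{\lambda'}_\alpha$.
\end{proposition}

\begin{sproof}
The condition $c_\alpha>\gamma H$ says that all $\lambda'_x>\gamma$. Counts never decrease, so both functions are bounded on the arrays reachable from $\alpha$. On these arrays, Lemma \ref{step}a gives $\T\tq^\lambda\ge\tq^\lambda$ and $\T\tq^{\lambda'}\le\tq^{\lambda'}$.
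\end{sproof}

\section{Accuracy of the Dynamic Programming Approximation}

From now on $\lambda\equiv1$. In the first two subsections we fix an initial array with smallest count $c$, and put $V=H(S-1)/(2c)$. At every reachable array we have $n\ge c$, and Eq.~\ref{range} gives $z,Z_y\in[0,V]$. Eq.~\ref{res} becomes
\begin{equation}\label{drift}
g+\gamma\sum_yp_yZ_y=z+R .
\end{equation}

\subsection{Bounding the Absolute Error}

\begin{lemma}\label{compare}
Let $\varphi:[0,V]\to[0,\infty)$ be non-decreasing. Suppose that
\[
|R|\le\varphi(z)-\gamma\sum_yp_y\varphi(Z_y)
\]
at every reachable array and every pair. Then $\tq-\varphi(\tq)\le q^\circ\le q\le\tq+\varphi(\tq)$.
\end{lemma}

\begin{sproof}
Let $u=\tq+\varphi(\tq)$. An action maximizing $\tq$ also maximizes $u$. So by Eq.~\ref{drift},
\[
(\T u)_\alpha(x)=z+R+\gamma\sum_yp_y\varphi(Z_y)\le z+\varphi(z),
\]
and $q\le u$. For $l=\tq-\varphi(\tq)$, the definition of $\T^\circ$ gives
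\[
(\T^\circ l)_\alpha(x)=z+R-\gamma\sum_yp_y\varphi(Z_y)\ge z-\varphi(z),
\]
and $q^\circ\ge l$.
\end{sproof}

Our first main result follows by taking $\varphi$ constant.

\begin{proposition}\label{absolute}
Let $K_\ast=\frac{\gamma(S-1)}{2(1-\gamma)^2}$. For every $\alpha$ and $x$,
\[
\tq_\alpha(x)-\frac{K_\ast}{c_\alpha^2}\le q^\circ_\alpha(x)\le q_\alpha(x)\le\tq_\alpha(x)+\frac{K_\ast}{c_\alpha^2}.
\]
\end{proposition}

\begin{sproof}
Take $\alpha$ as the initial array. Lemma \ref{step}a gives $|R|\le\gamma V/c$, so Lemma \ref{compare} applies with $\varphi\equiv\gamma HV/c=K_\ast/c^2$.
\end{sproof}

\subsection{Bounding the Relative Error}

When the counts are uneven, $\tq_\alpha(x)$ can be much smaller than $c_\alpha^{-2}$. Proposition \ref{absolute} then says nothing about the ratio $q_\alpha/\tq_\alpha$. To control the ratio we take $\varphi$ concave, and use the fact that a row with little information gain also has a small residual. This gives our second main result.

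\begin{proposition}\label{relative}
Let $\Lambda=1+\log(2S-2)$, and suppose $c_\alpha\ge4H\Lambda$. With $\varepsilon=4\gamma H\Lambda/c_\alpha$, for every $x$,
\[
(1-\varepsilon)\,\tq_\alpha(x)\le q^\circ_\alpha(x)\le q_\alpha(x)\le(1+\varepsilon)\,\tq_\alpha(x).
\]
\end{proposition}

\begin{sproof}
Take $\alpha$ as the initial array. Put $b=H/(4c)$, $\eta=2\gamma H/c$, and
\[
\varphi(z)=\int_0^z\Big(1+\log\frac V{\max\{u,b\}}\Big)du,\qquad0\le z\le V .
\]
The function $\varphi$ is concave. Since $V/b=2S-2$, we have $1\le\varphi'\le\Lambda$. Direct integration gives $\varphi(z)-z\varphi'(z)=(z-b)^+$.

Consider any reachable array and any pair, and let
\[
B_y=\varphi(z)+\varphi'(z)(Z_y-z)-\varphi(Z_y)=\int_z^{Z_y}\log\frac{\max\{u,b\}}{\max\{z,b\}}\,du\ \ge0 .
\]
Using Eq.~\ref{drift},
\begin{align}
\varphi(z)-\gamma\sum_yp_y\varphi(Z_y)&=(1-\gamma)(z-b)^++\varphi'(z)(g-R)+\gamma\sum_yp_yB_y\nonumber\\
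&\ge U-\Lambda|R|,\label{lyap}
\end{align}
where $U=(1-\gamma)(z-b)^++g+\gamma\sum_yp_yB_y$. We claim that $|R|\le\eta U$, and distinguish three cases.

\emph{Case 1: $z\ge2b$.} By Lemma \ref{step}a,
\[
|R|\le\gamma z/c\le2\gamma(z-b)/c=\eta(1-\gamma)(z-b)\le\eta U .
\]

\emph{Case 2: $z<2b$ and $g\ge1/(4n)$.} By Lemma \ref{step}a again,
\[
|R|\le\gamma z/n\le8\gamma bg=\eta g\le\eta U .
\]

\emph{Case 3: $z<2b$ and $g<1/(4n)$.} Let $y^\ast$ maximize $p_y$. Since $n\ge c>3$, Lemma \ref{gain}c gives $1-p_{y^\ast}\le4g$. The numbers $\phi_y$ of Lemma \ref{step}b satisfy $\sum_yp_y\phi_y=-g$. Hence $p_{y^\ast}\phi_{y^\ast}^-\le g+\sum_{y\ne y^\ast}p_y\phi_y^+$, and so
\[
\sum_yp_y\phi_y^-\le g+\sum_{y\ne y^\ast}p_y|\phi_y| .
\]
The integrand defining $B_y$ is non-negative for $u\ge z$, and is at least $1$ for $u\ge2eb$. Thus $B_y\ge(Z_y-2eb)^+$. If $\phi_y\ge0$, Lemma \ref{step}b now gives $|\phi_y|\le\gamma Z_y\le2eb+\gamma B_y$. If $\phi_y<0$, then $|\phi_y|\le z<2b$, so the same final bound holds. Because $8eb=2eH/c\le e/(2\Lambda)<1$, we obtain
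\[
\sum_yp_y\phi_y^-\le g+8ebg+\gamma\sum_yp_yB_y\le2U .
\]
Lemma \ref{step}b yields $|R|\le2\gamma HU/n\le\eta U$, which completes the claim.

Since $\eta\Lambda\le\frac12$, the right side of Eq.~\ref{lyap} is at least $(1/\eta-\Lambda)|R|\ge|R|/(2\eta)$. Lemma \ref{compare} therefore applies to $2\eta\varphi$, and $2\eta\varphi(z)\le2\eta\Lambda z=\varepsilon z$.
\end{sproof}

Thus a count of $4H\Lambda/\delta$ per pair guarantees relative accuracy $\delta\le1$. This can be far fewer than one observation per possible successor.

\subsection{Rates in a Connected Markovian Environment}

So far the true environment has played no role. To turn counts into elapsed time, we adopt the connectivity condition of \cite{SGS}.

\begin{description}
\item[Assumption II.] Transitions are drawn from a fixed kernel $p(y|x)$, under which uniformly random actions give an irreducible chain. All entries of the prior $\alpha^0$ are positive.
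\end{description}
Let $x_t=\langle s_t,a_t\rangle$ and $\alpha^t$ be the pair and the array of the DP agent at time $t$, and let $c_t=c_{\alpha^t}$. Let $D<\infty$ be the diameter, that is, the maximum over $s,s'$ of the least expected time to reach $s'$ from $s$. Put $\kappa=\min_xn^0_xg(\alpha^0_x)>0$. By Lemma \ref{gain}b,
\begin{equation}\label{kappa}
g(\alpha^t_x)\ge\kappa/n^t_x\qquad\text{for all }t\text{ and }x .
\end{equation}
The next statement is Lemma 9 of \cite{SGS}. We include a short proof.

\begin{lemma}\label{diverge}
Under Assumption II, $c_t\to\infty$ almost surely.
\end{lemma}

\begin{sproof}
By the strong law, the following holds almost surely for each pair $x$ used infinitely often: $p_{\alpha^t}(\cdot|x)\to p(\cdot|x)$, the gain tends to zero, and every $y$ with $p(y|x)>0$ is visited infinitely often. The other rows are eventually constant, with positive gain. So $\tq_{\alpha^t}$ converges to the solution $q_\infty$ of the limiting Bellman equation. Write $v_\infty=\max_aq_\infty(\cdot,a)$.

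Let $\mathcal I$ be the set of states visited infinitely often. At each $s\in\mathcal I$ some action is chosen infinitely often, and it is greedy for $q_\infty$. Hence $v_\infty(s)\le\gamma\max_{\mathcal I}v_\infty$, which forces $v_\infty=0$ on $\mathcal I$. A pair used only finitely often has $q_\infty>0$, so its state lies outside $\mathcal I$. Thus $\mathcal I$ is closed under all actions. By irreducibility it contains every state, and so every pair is used infinitely often.
\end{sproof}

\begin{proposition}\label{rate}
Let $\nu=\frac{2\kappa\gamma^D}{H(S-1)}$. Under Assumption II, almost surely,
\[
\liminf_{t\to\infty}\frac{c_t}t\ge\frac{\nu^2}{4SA}.
\]
Consequently $|q_{\alpha^t}-\tq_{\alpha^t}|=O(t^{-2})$, $|q_{\alpha^t}/\tq_{\alpha^t}-1|=O(t^{-1})$, and
\[
\sum_{t=0}^\infty\Big[\max_aq_{\alpha^t}(s_t,a)-q_{\alpha^t}(s_t,a_t)\Big]<\infty .
\]
\end{proposition}

\begin{sproof}
All limits are almost sure. By Lemma \ref{diverge}, $p_{\alpha^t}\to p$. Let $Y_t=c_t\tv_{\alpha^t}(s_t)$, which is bounded by Eq.~\ref{range}.

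For each target state, fix a stationary policy minimizing the expected hitting time $\tau$ under $p$. Jensen's inequality gives $\E\gamma^\tau\ge\gamma^D$ from every starting state, and $\E\gamma^\tau$ is continuous in the kernel. In the frozen model, follow such a policy to the state of a pair with count $c_t$, and then use that pair. By Eq.~\ref{kappa}, this shows that $\liminf Y_t\ge\kappa\gamma^D$.

Now multiply Eq.~\ref{drift} at $x_t$ by $c_t$. We have $c_tR\to0$ by Lemma \ref{step}a. Also $c_tZ_y$ is bounded and $c_{t+1}/c_t\to1$. With $\mathcal F_t$ the history up to $x_t$, we obtain
\[
c_tg(\alpha^t_{x_t})=Y_t-\gamma\E[Y_{t+1}|\mathcal F_t]+o(1).
\]
Sum over $t<T$, and apply the strong law for bounded martingale differences. With Lemma \ref{gain}a, this gives
\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}\frac{c_t}{n^t_{x_t}}\ge\frac2{S-1}(1-\gamma)\kappa\gamma^D=\nu .
\]
Each summand is at most $1$. At most $SA(2c_T/\nu+1)$ steps have $n^t_{x_t}\le2c_T/\nu$, and every other step contributes at most $\nu/2$. Therefore
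\[
\nu\le\frac\nu2+\frac{2SA}\nu\liminf_{T\to\infty}\frac{c_T}T ,
\]
which is the first claim. The rates follow from Propositions \ref{absolute} and \ref{relative}. Since $a_t$ maximizes $\tq_{\alpha^t}(s_t,\cdot)$, the $t$-th term of the series is at most $2K_\ast/c_t^2$.
\end{sproof}

\section{Extremal Examples}

In all the examples, every row has total $c$. Call an action \emph{idle} at $s$ if its row is concentrated on $s$. It has zero gain, its count affects no value, and its Q-value is $\gamma$ times the value of $s$. So idle actions can be ignored at any state that has another action.

\subsection{Sharpness of the Two Bounds}

\begin{proposition}\label{sharp}
For every $S\ge2$, $A\ge1$ and $0<\gamma<1$,
\[
\lim_{c\to\infty}\ \sup_{\alpha:\,c_\alpha=c}\ \max_x\ c^2\,|q_\alpha(x)-\tq_\alpha(x)|=K_\ast .
\]
If $\gamma\ge\frac12$, then also
\[
\liminf_{c\to\infty}\ \sup_{\alpha:\,c_\alpha=c}\ \max_x\ c\,\Big|\frac{q_\alpha(x)}{\tq_\alpha(x)}-1\Big|\ge\frac{\gamma H\Lambda}{13}.
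\]
The suprema are taken over arrays with positive entries.
\end{proposition}

\begin{sproof}
Both $q_\alpha$ and $\tq_\alpha$ are locally uniform limits of finite-horizon values, so they are continuous in $\alpha$. We may therefore use arrays with zero entries. Make all actions except action $1$ idle, and let $q,\tq$ denote the values at $\langle1,1\rangle$. Throughout, $S$ and $\gamma$ are fixed and $c\to\infty$.

\emph{Sticky states.} Give the row of each state $s$ weight $c^{3/4}$ on every $y\ne s$, and put the remaining weight on $s$. All these rows have the same gain $G/c$, so $\tq=HG/c$. By Lemma \ref{gain}d, $G\to(S-1)/2$.

Let $k_t\le t$ be the number of earlier visits to the state occupied at time $t$. By Lemma \ref{gain}b and d, the gain at time $t$ is $(G+O(tc^{-3/2}))/(c+k_t)$. For fixed $t$, the probability that $k_t=t$ tends to one. By dominated convergence,
\[
c^2(\tq-q)=\sum_t\gamma^t\,\E\frac{Gck_t}{c+k_t}+O(c^{-1/2})\longrightarrow\frac{S-1}2\sum_tt\gamma^t=K_\ast .
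\]
With Proposition \ref{absolute}, this proves the first claim. It also shows that $c(1-q/\tq)\to\gamma H$.

\emph{A corridor leading to a clique.} Suppose $\gamma\ge\frac12$ and $S\ge6$. Let $L\ge1$ be the largest integer with $3^L+L+2\le S$. Put $\rho=1/(\gamma H)\le1$ and $\theta=\rho/2$. The row of each state $i\le L$ has weight $c\theta$ on $i+1$ and weight $c(1-\theta)$ on $i$. The other $M=S-L$ states form a clique, with rows uniform on the clique.

The initial gains are $g_1\sim1/(2c)$ in the corridor and $g_2\sim(M-1)/(2c)$ in the clique. By Lemma \ref{gain}b and d, the gain of a row at time $t$ exceeds its initial value by at most $O(t/c^3)$. A geometric holding time $N\ge1$ with parameter $\vartheta$ has $\E\gamma^N=\vartheta/(\rho+\vartheta)$, which equals $\frac13$ at $\vartheta=\theta$. Since the rows are independent,
\[
\tq=H\big[g_1+(g_2-g_1)3^{-L}\big],\qquad q\le H\big[g_1+(g_2-g_1)\sigma^L\big]+O(c^{-3}),
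\]
where $\sigma=\E[\Theta/(\rho+\Theta)]$ and $\Theta\sim Beta(c\theta,c(1-\theta))$. This variable has variance $\theta(1-\theta)/(c+1)$ and third absolute central moment $O(c^{-3/2})$. Taylor's formula gives
\[
\sigma=\frac13-\frac{\rho\theta(1-\theta)}{(\rho+\theta)^3c}+o(1/c)=\frac13\Big(1-\frac{4(1-\theta)}{9\rho c}+o(1/c)\Big).
\]
Using $M-2\ge3^L$ and $\theta\le\frac12$,
\[
\liminf_{c\to\infty}c\Big(1-\frac q{\tq}\Big)\ge\frac{(M-2)3^{-L}}{1+(M-2)3^{-L}}\cdot\frac{2L}{9\rho}\ge\frac{\gamma HL}9 .
\]

Set $L=0$ when $S\le5$. The two examples together give the lower bound $\gamma H\max\{1,L/9\}$. The choice of $L$ implies $S-1\le4\cdot3^L$. Hence
\[
\Lambda\le1+\log8+L\log3\le13\max\{1,L/9\},
\]
and the second claim follows.
\end{sproof}

\subsection{A Barrier for Other Planners}

Proposition \ref{sharp} concerns only DP. However, no other efficient method with a polynomial constant can improve the exponent $2$ for all priors satisfying Assumption I.

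\begin{proposition}\label{hard}
Fix $\delta>0$ and $k\ge0$. Suppose a polynomial-time algorithm, given an integer array $\alpha$ and an integer $H\ge2$ in unary and a pair $x$, approximates $q_\alpha(x)$ to within $(SAH)^kc_\alpha^{-2-\delta}$. Then $\mathrm P=\mathrm{NP}$.
\end{proposition}

\begin{sproof}
It is NP-complete to decide whether a directed graph on $N$ vertices has a Hamiltonian path starting at a given vertex $v_0$ \cite{GJ}. Add an arc from every vertex to $v_0$, which does not change the answer.

Set $H=A=N$ and $c=2N^r$, for a fixed integer $r>\max\{3,(3k+1)/\delta\}$. Each vertex $v$ gives three states $v,v',v''$. At $v$, action $1$ has weight $c/2$ on each of $v'$ and $v''$, and the other actions are idle. At both $v'$ and $v''$, each action has its row concentrated on an out-neighbor of $v$, and every out-neighbor is available.

Starting from $\langle v_0,1\rangle$, a policy traces a possibly random walk $u_0=v_0,u_1,\ldots$ in the graph. It gains information only at the even times. Let $k_j$ be the number of visits to $u_j$ before the $j$-th step of the walk. By Lemma \ref{gain}b and d, the discounted sum of the gains is
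\[
GJ+O(N^2c^{-3}),\qquad J=\sum_{j\ge0}\frac{\gamma^{2j}}{c+k_j}=(1-\gamma^2)\sum_{m\ge0}\gamma^{2m}\sum_{j\le m}\frac1{c+k_j},
\]
where $G=2f(c/2)-f(c)=\frac12-\frac1{4c}+O(c^{-3})$. The implied constants are absolute.

Each value occurs at most $N$ times among the $k_j$. So every inner sum is largest when $k_j=\lfloor j/N\rfloor$. Let $J^\ast$ be the corresponding value of $J$. If a Hamiltonian path from $v_0$ exists, repeating it attains $J^\ast$. Otherwise every walk has $k_j\ge1$ for some $j<N$, and the term $m=N-1$ gives
\[
J^\ast-J\ge\frac{(1-\gamma^2)\gamma^{2N-2}}{c(c+1)}\ge\frac{e^{-2}}{Nc(c+1)} .
\]
By the choice of $r$, both $N^2c^{-3}$ and the permitted error $(3N^3)^kc^{-2-\delta}$ are $o(N^{-1}c^{-2})$. The number $GJ^\ast$ can be computed to this accuracy in polynomial time, by truncating its series. Comparing it with the output of the algorithm decides every sufficiently large instance.
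\end{sproof}

\section{Related Work}

Expected information gain as a design criterion goes back to Lindley \cite{Lindley}, and it was used as a reinforcement signal in \cite{Storck}. The curiosity Q-value, its DP approximation, and the strategy of bounding the Bellman residual all come from \cite{SGS}, which is the closest work. Our Proposition \ref{absolute} improves their Proposition 5 by a factor of order $SH$ and reaches the optimal constant. Our Propositions \ref{relative} and \ref{rate} strengthen their Proposition 6.\footnote{We do not rely on that proposition. The proof of its supporting Lemma 10 bounds $1/n_x$ from below by $1/c_\alpha$, whereas $n_x\ge c_\alpha$. Its conclusion follows from our Proposition \ref{relative} and Lemma \ref{diverge}.}

Later theory has addressed other questions. Knowledge-seeking agents for general environments are studied in \cite{OLH}, and the decay of information bonuses in \cite{Caron}. The methods of \cite{TL,Mutny,Gu} approach an optimal allocation of visits, in the last case by planning with Dirichlet posterior means. We know of no earlier improvement of the bound on $q_\alpha-\tq_\alpha$.

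For known rewards in $[0,1]$ and a finite horizon $H$, Kolter and Ng \cite{KN} bound the Bayes-optimal value from above by adding a bonus $2H^2/(1+n_x)$ to the mean MDP. This bonus accumulates to order $H^3/c_\alpha$. The method of \cite{BOLT} adds $H$ fictitious observations instead. Lemma \ref{step} also covers a known reward, by taking $d_y=g$ equal to that reward. It then gives the two-sided bound $\gamma H^2/c_\alpha$ in the discounted setting.

Making one state or pair absorbing in order to isolate its row is due to Agarwal, Kakade and Yang \cite{AKY} and Li et al.\ \cite{LWCC}, who use it to remove statistical dependence. Proposition \ref{sandwich} is close in spirit to the work of Enriquez and Sabot \cite{ES}. For uncontrolled walks in a Dirichlet environment, they bound the transition probabilities of Kalikow's auxiliary walk through integration by parts. A different link between Dirichlet priors and discounting, as two forms of regularization, appears in \cite{Rathnam}.

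\section{Conclusion}

Freezing the posterior changes the curiosity Q-value by at most $K_\ast/c_\alpha^2$, and the constant $K_\ast=\gamma(S-1)H^2/2$ cannot be lowered. For large counts and $\gamma\ge\frac12$, the worst relative error has order $H\log S/c_\alpha$, with no assumption on the environment. Both results rest on one inequality: anticipating a single update at a pair changes its Q-value by at most a fraction $\gamma/n_x$. The best numerical constant in the relative bound remains open.

\begin{thebibliography}{99}

\bibitem{AKY} A.~Agarwal, S.~Kakade, and L.~F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. In \emph{COLT}, 2020. arXiv:1906.03804.

\bibitem{Alzer} H.~Alzer. On some inequalities for the gamma and psi functions. \emph{Mathematics of Computation}, 66(217):373--389, 1997.

\bibitem{BOLT} M.~Araya-L\'opez, V.~Thomas, and O.~Buffet. Near-optimal BRL using optimistic local transitions. In \emph{ICML}, 2012.

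\bibitem{Caron} A.~Caron, C.~Hicks, and V.~Mavroudis. On efficient Bayesian exploration in model-based reinforcement learning. \emph{Transactions on Machine Learning Research}, 2025. arXiv:2507.02639.

\bibitem{ES} N.~Enriquez and C.~Sabot. Random walks in a Dirichlet environment. \emph{Electronic Journal of Probability}, 11, 2006. arXiv:math/0503713.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{Gu} X.~Gu, U.~Mitra, and T.~Javidi. Bayesian $\kappa$-Explorer for minimax model estimation in MDPs. arXiv:2611.25160, 2026.

\bibitem{KN} J.~Z. Kolter and A.~Y. Ng. Near-Bayesian exploration in polynomial time. In \emph{ICML}, 2009.

\bibitem{LWCC} G.~Li, Y.~Wei, Y.~Chi, and Y.~Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.

\bibitem{Lindley} D.~V. Lindley. On a measure of the information provided by an experiment. \emph{Annals of Mathematical Statistics}, 27(4):986--1005, 1956.

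\bibitem{Mutny} M.~Mutn\'y, T.~Janik, and A.~Krause. Active exploration via experiment design in Markov chains. In \emph{AISTATS}, 2023. arXiv:2206.14332.

\bibitem{OLH} L.~Orseau, T.~Lattimore, and M.~Hutter. Universal knowledge-seeking agents for stochastic environments. In \emph{ALT}, 2013.

\bibitem{Rathnam} S.~Rathnam, S.~Parbhoo, W.~Pan, S.~A. Murphy, and F.~Doshi-Velez. The unintended consequences of discount regularization: Improving regularization in certainty equivalence reinforcement learning. In \emph{ICML}, 2023. arXiv:2306.11208.

\bibitem{Storck} J.~Storck, S.~Hochreiter, and J.~Schmidhuber. Reinforcement driven information acquisition in non-deterministic environments. In \emph{ICANN}, 1995.

\bibitem{SGS} Y.~Sun, F.~Gomez, and J.~Schmidhuber. Planning to be surprised: Optimal Bayesian exploration in dynamic environments. arXiv:1103.5708, 2011.

\bibitem{TL} J.~Tarbouriech and A.~Lazaric. Active exploration in Markov decision processes. In \emph{AISTATS}, 2019.

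\end{thebibliography}

\end{document}
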